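# When does the non-Gaussian beamformer leak less than the LCMV beamformer?

Claude

*Autonomous unpublished manuscript*

*Keywords:* Magnetoencephalography; Non-Gaussian; Beamformer; Source leakage; Large arrays

## Abstract

The non-Gaussian beamformer estimates the probability density function (pdf) of a source by slicing the data density along its lead-field. The estimate is the true pdf convolved with a blur, whose second moment is the leakage in the power map. We compare this leakage with that of the linearly constrained minimum variance (LCMV) beamformer, assuming a known data density, finite variances and Gaussian sensor noise. First, the slice is never worse, for any lead-fields, if the interference is symmetric and infinitely divisible, or consists of Gaussian sources with independent or positively associated random variances. For every non-symmetric source law it can be worse by an unbounded factor. Second, for $N$ sensors and at least $N$ independent symmetric unimodal interferers in general position, we give a necessary and sufficient condition for the leakage to vanish with the noise. Third, we determine the limiting blur in large arrays with Gaussian random lead-fields, for independent identically distributed symmetric sources that are unimodal or infinitely divisible, and for all but countably many ratios of sources to sensors. In that setting a single interferer decides whether the slice is always at least as good as LCMV, and positive kurtosis is not enough.

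## Introduction

Beamformers map brain activity from magnetoencephalography (MEG) by estimating the source power at each location in turn. The LCMV beamformer (Van Veen et al., 1997) uses only the data covariance. Its estimate is the true power plus a leakage term from noise and from other sources. With $N$ sensors it can place at most $N-1$ independent nulls.

Mohseni et al. (2014) proposed using the whole data density. They restrict it to the line spanned by the lead-field, normalise, and take the second moment. They showed that this reproduces LCMV for Gaussian data, and that it recovers the source pdf as the noise vanishes if the lead-fields are linearly independent. With noise, their Eq. (32) expresses the estimate as the true pdf convolved with a function that is left undetermined. Their experiments favour the new method, but the analysis does not say when it should be better.

There is no obvious reason why it should be. The slice conditions on an atypical event, namely that the data have no component away from the lead-field. Results on optimal estimation average over typical observations and do not apply to this event.

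In this paper we ask when the blur is narrower than the LCMV leakage, and by how much. We give three answers. The first holds for every array, provided that the interference satisfies a condition on its characteristic function. The second is a low-noise criterion for symmetric unimodal interferers in general position, in which a source that is often close to silent uses only a fraction of a null. The third is an exact limit for large Gaussian random arrays and a broad class of symmetric source laws, including many that are not log-concave.

The paper is arranged as follows. The **Methods** section defines the leakage and states the results. The **Worked examples** section evaluates them for specific source laws. The **Summary and discussion** section gives their limitations and their relation to earlier work. The proofs are in the **Appendix**.

## Methods

### Problem formulation

Let the measurement be

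$$y=fs_0+\eta,\qquad \eta=Fs+n,\qquad F=[f_1\ \dots\ f_q]\in\mathbb R^{N\times q}.\tag{1}$$

Here $N\ge2$, $f\neq0$ is the lead-field being scanned, $s_0$ is the source at that location, $s$ contains the interferers, and $n\sim\mathcal N(0,R_n)$ with $R_n\succ0$. We assume that $s_0$, $s$ and $n$ are independent. Each $s_i$ has zero mean and finite variance $v_i$, with $v_i>0$ for $i\ge1$. The case $s_0=0$ is an empty location. Densities are denoted by $g$ and covariances by $R$.

The non-Gaussian beamformer returns the pdf proportional to $g_y(tf)$, and its second moment as the power. Since $g_y(tf)=E\,g_\eta((t-s_0)f)$, this pdf is the law of $s_0$ convolved with the *blur*

$$b(t)=\frac{g_\eta(tf)}{\int g_\eta(t'f)\,dt'}.$$

The two beamformers therefore report the powers $v_0+L_{\rm NG}$ and $v_0+L_{\rm LCMV}$, where

$$L_{\rm NG}=\int t^2b(t)\,dt,\qquad L_{\rm LCMV}=\min_{w^\top f=1}w^\top R_\eta w=\frac1{f^\top R_\eta^{-1}f}.\tag{2}$$

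We call these the *leakages*. Both are invariant under invertible linear changes of sensor coordinates, and rescaling $f$ multiplies both by the same constant.

We use two classes of laws. A scalar law is *symmetric unimodal* if it is the law of $r\theta$, where $r\ge0$ is independent of $\theta$ and $\theta$ is uniform on $[-1,1]$. By Khinchine's theorem, this means an even density that is nonincreasing on $(0,\infty)$, plus possibly an atom at zero.

A random vector with finite covariance $R$ belongs to the *class $\mathcal S$* if its characteristic function is $e^{-\psi}$ with $\psi$ real and

$$\nabla^2\psi(\xi)\preceq R\quad\text{for all }\xi.\tag{3}$$

This class is closed under linear maps and independent sums. Appendix A shows that, given finite variances, it contains the following models.

- Every symmetric infinitely divisible vector. An example is shot noise, that is, a Poisson train of spikes with symmetric amplitudes.
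- Every vector with entries $\sqrt{V_i}\,Z_i$, where the $Z_i$ are independent standard Gaussians, independent of $V$, and the $V_i$ are associated.

Association means that any two bounded nondecreasing functions of $V$ have nonnegative covariance (Esary et al., 1967). Independent variances are associated, and so are nondecreasing functions of shared independent drivers. The second model thus includes Gaussian scale mixtures and networks with a common envelope.

### Comparison for arbitrary lead-fields

**Theorem 1.** *(i) If $Fs\in\mathcal S$, then $L_{\rm NG}\le L_{\rm LCMV}$ for every $f$ and $R_n$.*

*(ii) Suppose that the interferers are independent and each is in $\mathcal S$. Let $w$ be the minimiser in (2). Equality holds if and only if every non-Gaussian interferer has $f_i$ parallel to $f$ or $w^\top f_i=0$.*

*(iii) If the interferers are independent copies of a non-symmetric law, then $L_{\rm NG}/L_{\rm LCMV}$ is unbounded over the choice of $N$, $q$ and the lead-fields.*

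In particular, independent copies of an infinitely divisible law favour the slice in every array, in the sense of (i), if and only if that law is symmetric.

The failure in (iii) can be repaired for infinitely divisible interference. Apply the method to the difference of two independent snapshots and halve the power. The differenced interference is symmetric, so by (i) the result lies between $v_0$ and $v_0+L_{\rm LCMV}$.

Part (i) also compares the marginal distribution method of Mohseni et al. with the null-beamformer. These are the two methods above, applied after projecting out the nulled lead-fields, and projection preserves $\mathcal S$.

### More interferers than nulls

Let $q\ge N$ and $R_n=\sigma^2I$. Suppose that any $N$ of $f,f_1,\dots,f_q$ are linearly independent. Then $F$ has rank $N$, so for independent interferers $L_{\rm LCMV}$ has a positive limit as $\sigma\to0$.

**Theorem 2.** *In this setting, let the interferers $s_i=r_i\theta_i$ be independent and symmetric unimodal. Order the $r_i$ as $r_{(1)}\ge\dots\ge r_{(q)}$, and put*

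$$J=E\big[(r_{(1)}\cdots r_{(N-1)})^{-1}\big]\in(0,\infty].$$

*(i) If $J=\infty$, then $L_{\rm NG}\to0$ as $\sigma\to0$, so the estimated pdf converges weakly to the law of $s_0$. If $J<\infty$, then $\liminf_{\sigma\to0} L_{\rm NG}>0$.*

*(ii) Suppose that $P(|s_i|\le\epsilon)=\epsilon^{\alpha_i+o(1)}$ as $\epsilon\to0$. Then $J=\infty$ if $\sum_i\alpha_i<N-1$, and $J<\infty$ if $\sum_i\alpha_i>N-1$.*

An interferer therefore uses $\alpha_i$ of the $N-1$ nulls. A bounded density has $\alpha_i=1$, a density of order $|x|^{-1/2}$ near zero has $\alpha_i=1/2$, and a source that is silent with positive probability has $\alpha_i=0$. Two sensors can reject any finite number of interferers of the last kind.

### The blur in a large array

Let the interferers be independent copies of one variable $s_1$ with variance $v$. Define

$$M(\lambda)=E\,e^{-\lambda s_1^2/2},\qquad m(\lambda)=\frac{E\,[s_1^2e^{-\lambda s_1^2/2}]}{M(\lambda)}.$$

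Let $f_1,\dots,f_q$ be drawn independently from $\mathcal N(0,\Sigma/N)$ and then held fixed, and let $f$ be deterministic. We take $N\to\infty$ with $q/N\to\beta\in(0,\infty)$. The eigenvalues of $\Gamma=R_n^{-1/2}\Sigma R_n^{-1/2}$ are assumed to be bounded by a constant $\gamma_0$, and their empirical distribution to converge to some $\rho\ne\delta_0$. For $u\ge0$, put

$$\Phi(u)=\int\log(1+u\gamma)\,\rho(d\gamma),\qquad \lambda(u)=\Phi'(u),\qquad \ell(u)=\frac1{f^\top(R_n+u\Sigma)^{-1}f},$$

$$\Psi(u)=\Phi(u)-u\lambda(u)-2\beta\log M(\lambda(u)).\tag{4}$$

**Theorem 3.** *Let $s_1$ be symmetric unimodal or in $\mathcal S$.*

*(i) The function $\Psi$ attains its minimum, and every minimiser satisfies*

$$u=\beta\,m(\lambda(u)).\tag{5}$$

*For a given source law and $\rho$, the minimiser $u_*$ is unique for all but countably many $\beta$.*

*(ii) If the minimiser is unique, then, in probability over the lead-fields, the total variation distance between $b$ and $\mathcal N(0,\ell(u_*))$ tends to zero, and*

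$$L_{\rm NG}/\ell(u_*)\to1,\qquad L_{\rm LCMV}/\ell(u_0)\to1.$$

*Here $u_0$ is the unique nonnegative solution of $u=\beta v/(1+v\lambda(u))$.*

The limit for LCMV is classical (Silverstein and Bai, 1995; Tse and Hanly, 1999). The theorem shows that the whole effect of non-Gaussianity is to replace $u_0$ by $u_*$. This gives an exact criterion.

**Corollary.** *Let $s_1$ be symmetric unimodal or in $\mathcal S$. Then $L_{\rm NG}\le(1+o(1))L_{\rm LCMV}$ in probability in every sequence of arrays covered by Theorem 3(ii) if and only if*

$$m(\lambda)\le\frac{v}{1+v\lambda}\quad\text{for all }\lambda>0.\tag{6}$$

*If the reverse inequality holds for all $\lambda$, then the comparison is reversed.*

Condition (6) compares the two leakages for one interferer and two sensors; see Eq. (10) with $q=1$. This smallest experiment therefore decides the large-array comparison at all loads and noise levels.

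## Worked examples

### Super-Gaussian and sub-Gaussian sources

Let $s_1$ have an even positive density $p$, continuously differentiable on $(0,\infty)$, with $\omega(x)=-p'(x)/(xp(x))\ge0$. The source is super-Gaussian in the sense of Benveniste et al. (1980) if $\omega$ is nonincreasing in $|x|$.

Such a source satisfies (6). Indeed, integration by parts gives

$$E\big[s_1^2(\omega(s_1)+\lambda)e^{-\lambda s_1^2/2}\big]=M(\lambda)\qquad(\lambda\ge0).$$

Taking $\lambda=0$ shows that $\omega$ has mean $1/v$ under the law $x^2p(x)\,dx/v$. Under that law $\omega(x)$ and $e^{-\lambda x^2/2}$ have nonnegative covariance, since both decrease with $|x|$. Hence $M\ge(1/v+\lambda)mM$, which is (6).

If $\omega$ is nondecreasing, the inequality reverses. For densities proportional to $e^{-|x|^k}$, the slice is therefore asymptotically no worse than LCMV when $k\le2$, and no better when $k\ge2$.

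### Kurtosis is not the criterion

Suppose that a symmetric unimodal density is constant near zero. Then, as $\lambda\to\infty$,

$$m(\lambda)=\frac1\lambda+o(\lambda^{-2}),\qquad \frac v{1+v\lambda}=\frac1\lambda-\frac1{v\lambda^2}+o(\lambda^{-2}),$$

so (6) fails. Mixtures of two centred uniform laws are of this type, and their kurtosis can be arbitrarily large.

### Intermittent sources

Take $\Sigma=I$, $R_n=\sigma^2I$ and $|f|=1$. Then $\ell=\sigma^2+u$, and the limiting leakage $\ell_*$ minimises

$$\log\ell+\sigma^2/\ell-2\beta\log M(1/\ell)\quad\text{over }\ell\ge\sigma^2.$$

By (5), it satisfies

$$\ell=\sigma^2+\beta\,m(1/\ell).\tag{7}$$

Suppose that $p_0=P(s_1=0)>0$. Then $p_0\le M\le1$, and comparison with the point $\ell=\sigma^2$ gives

$$\ell_*\le e\,p_0^{-2\beta}\sigma^2.$$

This tends to zero with the noise at every load, whereas the LCMV leakage tends to $(\beta-1)v$ when $\beta>1$.

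The improvement can be abrupt. Fix $\ell_1>0$ and take $\beta>\ell_1/m(1/\ell_1)$. Then (7) has no solution in some interval around $\ell_1$, whatever $\sigma$ is. The minimiser lies below this interval for small $\sigma$ and above it for large $\sigma$. The limiting leakage therefore jumps as the noise level changes.

## Summary and discussion

We have compared the two beamformers through the function that blurs the estimated source pdf. For interference in $\mathcal S$, the slice is never worse in any geometry. For independent symmetric unimodal interferers in general position, the low-noise capacity depends on the time that the sources spend near zero. In the large random arrays of Theorem 3, a scalar minimisation determines the blur.

These results have several limits.

- They concern the exact data density and do not say how many samples are needed to estimate it. Smoothing with a Gaussian kernel of covariance $h^2R_{ker}$ is covered by replacing $R_n$ with $R_n+h^2R_{ker}$ in both beamformers.
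- Leakage is the bias of the power map. We make no claim about the positions of its peaks.
- The lead-fields in Theorem 3 are idealised. Theorems 1(i), 1(ii) and 2 apply to fixed lead-fields.
- Outside the infinitely divisible laws, we have not characterised the laws that favour the slice in every fixed geometry. Membership of $\mathcal S$ is sufficient, while symmetry and (6) are necessary. We do not know whether every super-Gaussian law qualifies.

### Comparison to related results

The Fourier identity used for Theorem 1 is a continuous version of the covariance duality of van Engelenburg and Lis (2023, Lemma 2.2), who used it to bound the variance of random height functions. Barthe and Klartag (2019, Section 3) compare the covariance of a product measure with that of its even log-concave perturbations, and treat Gaussian mixtures by building on Eskenazis et al. (2018). The case of independent scale mixtures in Theorem 1(i) is close to their work, and the unimodal case of Lemma 1(b) below is essentially their Eq. (13). Theorem 1 gives the exact LCMV constant for the whole class $\mathcal S$, including dependent sources, together with the equality cases and the converse.

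Tesch and Gerkmann (2021) showed that a nonlinear spatial filter can suppress more than $N-1$ interferers. Wu and Verdú (2010) obtained thresholds for analog compression in terms of information dimension, which describes a typical signal value. The threshold in Theorem 2 instead involves the local dimension at zero, and holds at finite $N$.

Exact limits for random linear models with non-Gaussian priors are known when the observation is drawn from the model (Reeves and Pfister, 2019). Barbier et al. (2021) treat mismatched models with a Gaussian prior and a log-concave posterior. Neither covers conditioning a general unimodal product law on the observation zero. In convex geometry, Koldobsky and Lifshits (2000) computed average volumes of sections, and Adamczak et al. (2022) studied the fluctuations for $\ell_p$ balls at fixed codimension. Theorem 3 concerns a single typical array at proportional dimension. Its key step is that the logarithm of the data density at zero has fluctuations of order one, even for laws whose leakage jumps.

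## Appendix

Appendix A collects the tools. Appendices B, C and D prove Theorems 1, 2 and 3, and Appendix D also proves the Corollary.

We use two standard results. Marginals of log-concave functions are log-concave (Prékopa, 1973). If $X$ is a $\sqrt\Lambda$-Lipschitz function of a standard Gaussian vector, then $Ee^{a(X-EX)}\le e^{\Lambda a^2/2}$ for all real $a$ (see Ledoux, 2001).

### A. Preliminaries

*Members of $\mathcal S$.* A symmetric infinitely divisible vector has $\psi(\xi)=\frac12\xi^\top R_0\xi+\int(1-\cos\xi^\top x)\,\Pi(dx)$, by the Lévy–Khinchine formula. Hence

$$\nabla^2\psi=R_0+\int xx^\top\cos(\xi^\top x)\,\Pi(dx)\preceq R.$$

For the vector $(\sqrt{V_i}Z_i)$, let $E_\xi$ denote expectation after reweighting by $\exp(-\frac12\sum_iV_i\xi_i^2)$. Then

$$\nabla^2\psi=\operatorname{diag}(E_\xi V_i)-\operatorname{Cov}_\xi(V_1\xi_1,\dots,V_q\xi_q).$$

The weight is nonincreasing in $V$, so association gives $E_\xi V_i\le EV_i$. This proves (3).

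*A formula for the leakage.* For a matrix $A$ with $q$ columns, write

$$\langle X\rangle_A=\frac{E[Xe^{-|As|^2/2}]}{E[e^{-|As|^2/2}]}.$$

Let $R_n=\sigma^2I$ and $|f|=1$. Let the rows of $B$ be an orthonormal basis of $f^\perp$, and set $A=BF$. Then $g_\eta(tf)$ is proportional to

$$E\exp\Big(-\frac{(t-f^\top Fs)^2+|As|^2}{2\sigma^2}\Big).$$

Integrating over $t$ gives

$$L_{\rm NG}=\sigma^2+\big\langle(f^\top Fs)^2\big\rangle_{A/\sigma}.\tag{8}$$

**Lemma 1.** *Let the $s_i$ be independent, and either all symmetric unimodal or all in $\mathcal S$. For any matrix $A$, the matrix $K=\langle ss^\top\rangle_A$ satisfies (a) $AKA^\top\preceq I$ and (b) $K_{ii}\le v_i$.*

**Proof.** Put $H(z)=Ee^{-|As-z|^2/2}$. Its Hessian at zero is $H(0)(AKA^\top-I)$. For (a), it suffices to show that $H$ is largest at zero.

In the unimodal case, condition on the $r_i$. The resulting function of $z$ is even and log-concave, so it is largest at zero. Averaging proves (a). Similarly, $x\mapsto E[e^{-|As|^2/2}\mid s_i=x]$ is a mixture of even log-concave functions, and is therefore nonincreasing in $|x|$. Its covariance with $s_i^2$ is nonpositive, which proves (b).

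In the other case, let $\phi_j=e^{-\psi_j}$ be the characteristic functions, $a_j$ the columns of $A$, and $\zeta$ a standard Gaussian vector. Then

$$H(z)=E_\zeta\Big[\cos(\zeta^\top z)\prod_j\phi_j(a_j^\top\zeta)\Big]\le H(0).$$

Also $-\phi_i''=(\psi_i''-\psi_i'^2)\phi_i\le v_i\phi_i$, so

$$E\big[s_i^2e^{-|As|^2/2}\big]=E_\zeta\Big[-\phi_i''(a_i^\top\zeta)\prod_{j\ne i}\phi_j(a_j^\top\zeta)\Big]\le v_iH(0).\qquad\blacksquare$$

### B. Proof of Theorem 1

**Part (i).** We may take $R_n=I$ and $|f|=1$. The vector $\eta$ is in $\mathcal S$; write its characteristic function as $\phi=e^{-\psi}$. Let $w$ be the minimiser in (2). For $k=0,2$, put

$$p_k(z)=\int\big(w^\top(B^\top z+tf)\big)^k\,g_\eta(B^\top z+tf)\,dt .$$

Since $w^\top f=1$, we have $L_{\rm NG}=p_2(0)/p_0(0)$.

The function $p_k$ is the density of the measure $E[(w^\top\eta)^k;B\eta\in dz]$. It is continuous because of the Gaussian noise. The Fourier transforms of $p_0$ and $p_2$ are the restrictions to $f^\perp$ of $\phi$ and $-\partial_w^2\phi$. Both are integrable, being bounded by a polynomial times a Gaussian.

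Let $E_*$ denote expectation under the density on $f^\perp$ proportional to $\phi$. Fourier inversion at zero gives

$$L_{\rm LCMV}-L_{\rm NG}=E_*\big[w^\top(R_\eta-\nabla^2\psi)w+(w^\top\nabla\psi)^2\big].\tag{9}$$

Both terms are nonnegative, the first by (3).

**Part (ii).** Write

$$\psi(\xi)=\tfrac12\xi^\top R_\eta\xi+\sum_i\chi_i(f_i^\top\xi),\qquad\chi_i(t)=\psi_i(t)-\tfrac12v_it^2.$$

Each $\chi_i$ is concave, with $\chi_i(0)=\chi_i'(0)=\chi_i''(0)=0$. The continuous function $\chi_i''$ vanishes identically exactly when $s_i$ is Gaussian.

Since $R_\eta w$ is parallel to $f$, the integrand in (9) equals, on $f^\perp$,

$$-\sum_i(w^\top f_i)^2\chi_i''(f_i^\top\xi)+\Big(\sum_i(w^\top f_i)\chi_i'(f_i^\top\xi)\Big)^2 .$$

Under the stated condition every summand vanishes. Otherwise some non-Gaussian source has $w^\top f_i\ne0$ and $f_i$ not parallel to $f$. Then $f_i^\top\xi$ has a positive density on $\mathbb R$ under $E_*$, so (9) is strictly positive.

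**Part (iii).** Take $N=q+1$, $R_n=I$, and an orthonormal basis $e_0,\dots,e_q$. Set $f=e_0$ and $f_i=e_0+\sqrt\lambda\,e_i$. Put $\mu(\lambda)=E[s_1e^{-\lambda s_1^2/2}]/M(\lambda)$. From (8) and (2),

$$L_{\rm NG}=1+q\,m(\lambda)+q(q-1)\mu(\lambda)^2,\qquad L_{\rm LCMV}=1+\frac{qv}{1+v\lambda}.\tag{10}$$

Suppose that $\mu(\lambda)=0$ for all $\lambda>0$. By uniqueness of Laplace transforms in the variable $x^2$, the measures $xP(s_1\in dx)$ and $xP(-s_1\in dx)$ agree on $(0,\infty)$, so $s_1$ is symmetric. A non-symmetric law therefore has $\mu(\lambda)\ne0$ for some $\lambda$. For that $\lambda$, the ratio of the leakages in (10) tends to infinity with $q$. $\blacksquare$

### C. Proof of Theorem 2

Take $|f|=1$, $d=N-1$ and $A=BF$. Any $d$ columns of $A$ are linearly independent. Constants $c,C>0$ below do not depend on $\sigma$ or on $r=(r_1,\dots,r_q)$.

Let $D_\sigma(r)$ be the density at zero of $As+Bn$ conditional on $r$. Put $D_\sigma=ED_\sigma(r)$, which equals $\int g_\eta(tf)\,dt$.

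**Lemma 2.** *We have*

$$c\prod_{j=1}^d(r_{(j)}+\sigma)^{-1}\le D_\sigma(r)\le C\prod_{j=1}^dr_{(j)}^{-1}.\tag{11}$$

**Proof.** For the upper bound we may assume $r_{(d)}>0$. The $d$ sources with the largest $r_i$ contribute a uniform law on a parallelepiped of volume at least $c\,r_{(1)}\cdots r_{(d)}$. Adding independent terms cannot increase the maximum of a density.

For the lower bound, the conditional density is even and log-concave, so $D_\sigma(r)$ is its maximum. Its covariance is $R(r)=\sigma^2I+\frac13A\operatorname{diag}(r_i^2)A^\top$. By Markov's inequality, at least half of its mass lies in $\{z:z^\top R(r)^{-1}z\le2d\}$. Hence $D_\sigma(r)\ge c\det R(r)^{-1/2}$. The Cauchy–Binet formula gives $\det R(r)\le C\prod_{j\le d}(r_{(j)}+\sigma)^2$. $\blacksquare$

**Part (i).** Suppose that $J=\infty$. By (11) and monotone convergence, $D_\sigma\to\infty$.

Solve for the $d$ sources with the largest $r_i$ in terms of $As$ and the remaining sources. The remaining sources are bounded by $r_{(N)}$, so

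$$|s|^2\le C\big(|As|^2+r_{(N)}^2\big).$$

Lemma 1(a) gives $\langle|As|^2\rangle_{A/\sigma}\le d\sigma^2$. On the event $r_{(N)}>\delta$, (11) gives $D_\sigma(r)\le C\delta^{-d}$. Therefore

$$\langle r_{(N)}^2\rangle_{A/\sigma}=\frac{E[r_{(N)}^2D_\sigma(r)]}{D_\sigma}\le\delta^2+\frac{C\delta^{-d}\sum_iEr_i^2}{D_\sigma},$$

where $Er_i^2=3v_i<\infty$. Let $\sigma\to0$ and then $\delta\to0$. By (8), $L_{\rm NG}\to0$.

Now suppose that $J<\infty$, so that $D_\sigma\le CJ$. The law of each $s_i$ dominates a positive multiple of the uniform law on a small interval around zero. Since $F$ has rank $N$, the law of $Fs$ dominates a positive multiple of Lebesgue measure on a ball of some radius $2\epsilon$ around zero. For small $\sigma$ it follows that $g_\eta\ge c$ on the ball of radius $\epsilon$. Hence $b\ge c/(CJ)$ on $[-\epsilon,\epsilon]$, and $L_{\rm NG}$ is bounded away from zero.

**Part (ii).** Restricting to the event that all $|s_i|\le\sigma$ gives

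$$D_\sigma\ge c\,\sigma^{-d}\prod_iP(|s_i|\le\sigma).$$

If $\sum_i\alpha_i<d$, this tends to infinity. Since $D_\sigma\le CJ$, we must have $J=\infty$.

If $\sum_i\alpha_i>d$, put $\tau_i=d\alpha_i/\sum_j\alpha_j$. Unimodality gives $\alpha_i\le1$, so $\tau_i\in[0,1]$ and $\sum_i\tau_i=d$. Hence $r_{(1)}\cdots r_{(d)}\ge\prod_ir_i^{\tau_i}$, with the convention $0^0=1$.

Each $\tau_i$ is zero or strictly less than $\alpha_i$, and $P(r_i\le\epsilon)\le P(|s_i|\le\epsilon)$. Thus $Er_i^{-\tau_i}<\infty$, and independence gives $J\le\prod_iEr_i^{-\tau_i}<\infty$. $\blacksquare$

### D. Proofs of Theorem 3 and the Corollary

**Part (i).** Since $m=-2M'/M$, we have

$$\Psi'(u)=|\lambda'(u)|\,\big(u-\beta m(\lambda(u))\big),$$

where $\lambda'<0$ and $0<m\le v$. So $\Psi$ is decreasing at zero and increasing beyond $\beta v$. Its minimisers therefore exist, lie in $(0,\beta v]$, and satisfy (5).

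The minimum value is a concave function of $\beta$. Each minimiser $u$ supplies the supergradient $-2\log M(\lambda(u))$, which is strictly monotone in $u$. The minimiser is thus unique wherever this concave function is differentiable, which excludes only countably many $\beta$.

**Part (ii).** Change sensor coordinates so that $R_n=I$ and $\Gamma=\operatorname{diag}(\gamma_j)$, and scale so that $|f|=1$. We may write $F=N^{-1/2}\Gamma^{1/2}G$, where $G$ has independent standard Gaussian entries. Let $\mathbb E$ average over $G$ and $E$ over the sources. Put

$$H(x)=Ee^{-|x-Fs|^2/2},\qquad Z=H(0),\qquad W=Z/\mathbb EZ,$$

so that $H$ is proportional to $g_\eta$. Write $\langle\cdot\rangle=\langle\cdot\rangle_F$ and $K=\langle ss^\top\rangle$.

Since $\rho\ne\delta_0$, there is $a\in(0,1)$ such that at least $aN$ of the $\gamma_j$ exceed $a$ for all large $N$.

*Step 1: $Z$ is comparable with its mean.* By Lemma 1,

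$$\|FK\|_{\rm HS}^2\le\|FK^{1/2}\|_{\rm op}^2\operatorname{tr}K\le qv.\tag{12}$$

The gradient of $\log Z$ with respect to $G$ is $-N^{-1/2}\Gamma^{1/2}FK$. Its squared norm is at most $\gamma_0qv/N$, which is bounded by a constant $\Lambda$ for every $G$ and $N$.

Gaussian concentration and Jensen's inequality give $e^{\mathbb E\log Z}\le\mathbb EZ\le e^{\mathbb E\log Z+\Lambda/2}$. Applying the concentration inequality again,

$$\mathbb EW^3\le e^{9\Lambda/2},\qquad\mathbb EW^{-1}\le e^{\Lambda}.\tag{13}$$

*Step 2: the source energy concentrates.* Put $U=|s|^2/N$ and $\Phi_N(u)=N^{-1}\sum_j\log(1+u\gamma_j)$. For fixed $s$, we have $\mathbb Ee^{-|Fs|^2/2}=e^{-N\Phi_N(U)/2}$. Define a probability law for $s$ by

$$E_1X=\mathbb E[W\langle X\rangle]=\frac{E[Xe^{-N\Phi_N(U)/2}]}{\mathbb EZ}.$$

We claim that, for every $\epsilon>0$,

$$E_1\big[(1+U)^2;\ |U-u_*|\ge\epsilon\big]\to0.\tag{14}$$

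Define $\Psi_N$ by (4), with $\Phi_N$, $\Phi_N'$ and $q/N$ in place of $\Phi$, $\lambda$ and $\beta$. Then $\Psi_N\to\Psi$ pointwise. Let $\Theta_u$ be the tangent line to $\Phi_N$ at $u$. Since $-\gamma_0^2\le\Phi_N''\le0$, and since the sources are independent,

$$0\le\Theta_u(U)-\Phi_N(U)\le\tfrac12\gamma_0^2(U-u)^2,\qquad Ee^{-N\Theta_u(U)/2}=e^{-N\Psi_N(u)/2}.$$

Consequently,

$$\mathbb EZ\ge e^{-N\Psi_N(u_*)/2},\qquad E\big[e^{-N\Phi_N(U)/2};|U-u|\le\delta\big]\le e^{-N(\Psi_N(u)-\gamma_0^2\delta^2/2)/2}.\tag{15}$$

Choose $T$ with $a\log(1+aT)>\Psi(u_*)$. For $U>T$ and large $N$,

$$(1+U)^2e^{-N\Phi_N(U)/2}\le a^{-2}(1+aT)^{2-aN/2}.$$

This is exponentially smaller than $\mathbb EZ$.

On the compact set $\{u\in[0,T]:|u-u_*|\ge\epsilon\}$, uniqueness gives $\Psi\ge\Psi(u_*)+2c$ for some $c>0$. Cover this set by finitely many intervals centred in it, of radius $\delta$ with $\gamma_0^2\delta^2/2<c$. By (15), each interval has exponentially small probability under $E_1$. This proves (14).

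*Step 3: two copies are nearly orthogonal.* Let $s,s'$ be independent under $\langle\cdot\rangle$. Define a probability law for the pair by $E_2X=\mathbb E[Z^2\langle X\rangle]/\mathbb EZ^2$. Put

$$S=\begin{pmatrix}U&Q\\Q&U'\end{pmatrix},\qquad U'=|s'|^2/N,\qquad Q=s^\top s'/N.$$

Let $X$ be the indicator of $|U-u_*|\ge\epsilon$. Since $\mathbb EW^2\ge1$ and $0\le\langle X\rangle\le1$, the Cauchy–Schwarz inequality gives

$$E_2X\le\mathbb E[W^2\langle X\rangle]\le(\mathbb EW^3)^{1/2}(E_1X)^{1/2}\to0.$$

Thus $U$ and $U'$ tend to $u_*$ in probability under $E_2$.

For fixed $s,s'$, the pairs $((Fs)_j,(Fs')_j)$ are independent with laws $\mathcal N(0,\gamma_jS)$. Reweighting by $e^{-(|Fs|^2+|Fs'|^2)/2}$ changes their covariances to $I-(I+\gamma_jS)^{-1}$. The off-diagonal entry of this matrix is $\gamma_jQ/\det(I+\gamma_jS)$.

Now $\|FK\|_{\rm HS}^2=N\langle Q\,(Fs)^\top Fs'\rangle$. Multiply by $Z^2$, average over $G$, and use (12):

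$$E_2\Big[Q^2\sum_j\frac{\gamma_j}{\det(I+\gamma_jS)}\Big]\le\frac{qv}{N}.$$

The sum is at least $a^2N/((1+\gamma_0U)(1+\gamma_0U'))$. Hence $Q\to0$, and so $S\to u_*I$, in probability under $E_2$.

*Step 4: the density near the origin.* For deterministic $x,x'\in\mathbb R^N$, Gaussian integration gives

$$\frac{\mathbb E[H(x)H(x')]}{\mathbb EZ^2}=E_2\exp\Big(-\frac12\sum_j(x_j,x_j')(I+\gamma_jS)^{-1}(x_j,x_j')^\top\Big).$$

Replacing $S$ by $u_*I$ changes the exponent by at most $\frac12\gamma_0\|S-u_*I\|_{\rm op}(|x|^2+|x'|^2)$. The integrand lies in $[0,1]$. By Step 3, the right side equals $\kappa(x)\kappa(x')+o(1)$, uniformly for $|x|,|x'|$ bounded, where

$$\kappa(x)=\exp\big(-\tfrac12x^\top(I+u_*\Gamma)^{-1}x\big).$$

Use this with $x'=x$ and with $x'=0$. Together with (13), it gives, uniformly for $|x|$ bounded,

$$\mathbb E\big(H(x)-\kappa(x)Z\big)^2=o\big((\mathbb EZ)^2\big).\tag{16}$$

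*Step 5: integration along the lead-field.* We have $\kappa(tf)=e^{-t^2/(2\ell(u_*))}$, with $1\le\ell(u_*)\le1+\gamma_0u_*$. Also

$$\frac{\mathbb EH(tf)}{\mathbb EZ}=E_1e^{-t^2/(2\ell(U))}\le E_1e^{-t^2/(2(1+\gamma_0U))}.$$

Using $1\le|t|/T$ on $|t|>T$, we obtain for every $T>0$

$$\int_{|t|>T}(1+t^2)\frac{\mathbb EH(tf)}{\mathbb EZ}\,dt\le\frac CT\,E_1(1+U)^2.$$

By (14), the right side is $O(1/T)$ uniformly in large $N$. The same tail bound holds for $\kappa(tf)$. Combining these bounds with (16) on $|t|\le T$ gives

$$\mathbb E\int(1+t^2)\,|H(tf)-\kappa(tf)Z|\,dt=o(\mathbb EZ).$$

By (13), $1/W$ is bounded in probability. Therefore

$$\int(1+t^2)\,\Big|\frac{H(tf)}Z-e^{-t^2/(2\ell(u_*))}\Big|\,dt\to0\quad\text{in probability}.$$

Normalising proves both the total variation statement and the limit of $L_{\rm NG}$.

Finally, $L_{\rm LCMV}$ equals the value of $L_{\rm NG}$ for Gaussian sources of variance $v$. For those sources $m(\lambda)=v/(1+v\lambda)$, and (5) becomes

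$$u\,(1+v\lambda(u))=\beta v.\tag{17}$$

The left side increases strictly from $0$ to $\infty$, because $u\lambda(u)=\int u\gamma/(1+u\gamma)\,\rho(d\gamma)$ is increasing. So $u_0$ is the unique solution, and the result just proved gives the limit of $L_{\rm LCMV}$. $\blacksquare$

**Proof of the Corollary.** Write $\lambda_*=\lambda(u_*)$. By (5), the left side of (17) at $u_*$ equals $\beta m(\lambda_*)(1+v\lambda_*)$. By monotonicity, $u_*-u_0$ has the sign of

$$m(\lambda_*)-\frac v{1+v\lambda_*}.$$

Since $\ell$ is nondecreasing, this proves the sufficiency of (6) and the statement about the reverse inequality.

Suppose that (6) fails at some $\lambda_1$, and take $\Gamma=\lambda_1I$. Since $u_*\le\beta v$, we have $\lambda_*\to\lambda_1$ as $\beta\to0$. Choose a small $\beta$ outside the countable exceptional set. Then $u_*>u_0$, and

$$\frac{L_{\rm NG}}{L_{\rm LCMV}}\to\frac{1+\lambda_1u_*}{1+\lambda_1u_0}>1$$

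in probability. $\blacksquare$
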